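\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\tL}{\widetilde L}

\begin{document}
\begin{center}
{\Large\bf Monotonicity in the Sample Size of the Length of Confidence Intervals in Arbitrary Regular Exponential Families}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{.5cm} \centerline{Summary}
There is an absolute confidence level above which, in every regular natural exponential family, each new observation reduces the average length of the exact equal-tailed interval for the mean by a definite factor. At any level, the average length decreases from some sample size on. For the natural parameter the second statement remains true, but the monotonicity conjectured by Kagan and Malinovsky fails at every level.\\
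\noindent {\it Key words:} Ghosh--Pratt identity; Loomis--Whitney inequality; Mean parameter; Natural exponential family

\section{Introduction and Lemmas}
\cite{KM} asked whether a standard confidence interval must become shorter, on average, when an observation is added to the sample. They confirmed this for Student's interval and, at levels above a critical one, for the gamma scale parameter and the normal variance (see \cite{SB} for the underlying property of the chi-squared distribution). They posed the case of a general natural exponential family as an open problem.

Let $F$ be a nondegenerate distribution and $dP_\theta=e^{\theta x-\psi(\theta)}dF$. We assume only that the family is \emph{regular}, i.e., that the parameter set is $\Theta=\{\psi<\infty\}$ and is open. Write $\mu=\psi'$ and $V=\psi''$ for the mean and the variance. Let $G_{n,s}$ be the distribution function of $T_n=X_1+\dots+X_n$ under $P_s$, and let $W$ be uniform on $(0,1)$ and independent of the sample. The pivot $U_n(s)=(1-W)G_{n,s}(T_n-)+WG_{n,s}(T_n)$ gives the interval
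\begin{equation}\label{eq:I}
I_n=\{s\in\Theta:\ p<U_n(s)<1-p\},\qquad p=\alpha/2,
\end{equation}
of exact level $1-\alpha$. For a continuous $F$ the variable $W$ plays no role and \eqref{eq:I} is the interval of the open problem. When $F$ has atoms, $W$ is the randomization of \cite{Stevens}. The average lengths of the intervals for the mean and for the natural parameter are
\[
L_n=E_\theta|\mu(I_n)|,\qquad \tL_n=E_\theta|I_n|.
\]
The open problem is worded for $\tL_n$, whereas the gamma scale and the normal variance are mean parameters.

The answer depends on this choice. For the mean, $L_n$ decreases at every step, for all $F$ and $\theta$, once $\alpha$ is below an absolute constant $\alpha_0$ (Theorem \ref{th:main}). In fact $n^\kappa L_n$ is nonincreasing for some $\kappa>0$ depending only on $\alpha$, which parallels the monotonicity of $n$ times the variance of the Pitman estimator \citep{KYBM}. For the natural parameter the conjecture is false at every level (Theorem \ref{th:counter}). In both parametrizations and at every level, a finite average length is eventually decreasing (Theorems \ref{th:ev} and \ref{th:evnat}). The value of $\alpha_0$ that the proof yields is far smaller than the error probabilities used in practice; what matters here is that it depends on nothing.

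By the identity of \cite{Ghosh} and \cite{Pratt}, the average length is the integral of the probability of covering a false value. Monotonicity is therefore immediate for the uniformly most accurate unbiased interval. Among smooth families, however, that interval agrees with \eqref{eq:I} at all levels only in the normal case \citep{BH}. For \eqref{eq:I} the probability of false coverage is a difference of two powers, both nondecreasing in $n$, and the two increments have to be compared. Asymptotic expansions of the length, such as that of \cite{Thulin} for the Clopper--Pearson interval, do not give such a comparison for all $n$ and $F$.

Replacing $F$ by a translate of $P_\theta$, we assume that the true value is $\theta=0$ and that $\mu(0)=0$. Thus $\psi\ge0$. We work on $0\le s<s_+=\sup\Theta$; the negative half of $\Theta$ is treated by changing the sign of the observations. Throughout, $N=n+1$.

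Let $t_k$ be the quantile function of $T_k$ under $P_0$, and let $Y_k=U_k(0)$. Then $Y_k$ is uniform under $P_0$, $T_k=t_k(Y_k)$ and $U_k(s)=u_k(s,Y_k)$, where
\[
u_k(s,y)=P_s(Y_k\le y)=\int_0^y e^{st_k(z)-k\psi(s)}\,dz .
\]
For $0<y<1$ put
\[
h_k(s,y)=E_s(T_k\mid Y_k\le y),\qquad d_k(s,y)=k\mu(s)-h_k(s,y)>0 .
\]
The function $h_k$ is nondecreasing in each argument and $h_k(s,y)\le t_k(y)$. Also
\begin{equation}\label{eq:der}
\partial_s\log u_k=-d_k,\qquad
\partial_y\log u_k=\Big(\int_0^y e^{s(t_k(z)-t_k(y))}dz\Big)^{-1},
\end{equation}
and the last expression is nondecreasing in $s$. The level curves of $u_k$ are locally bi-Lipschitz graphs. They can be differentiated implicitly except at the countably many jumps of $t_k$.

Let $\pi_k(s,\cdot)$ be the inverse of $u_k(s,\cdot)$, with $\pi_k(s,v)=1$ for $v\ge1$. By the Neyman--Pearson lemma, $\pi_k(s,v)$ is the largest power at $P_0$ of a level $v$ test of $P_s$ based on $k$ observations. It is concave in $v$ and is at least $v$ on $[0,1]$. The same lemma shows that for $r\le s$
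\begin{equation}\label{eq:NP}
u_N(r,y)\le u_n(r,y')\quad\Longrightarrow\quad u_N(s,y)\le u_n(s,y').
\end{equation}
The probability of covering $s$ is $C_k(s)=\pi_k(s,1-p)-\pi_k(s,p)$. The Ghosh--Pratt identity reads $L_k=\int_\Theta C_k\,d\mu$ and $\tL_k=\int_\Theta C_k\,ds$. By concavity,
\begin{equation}\label{eq:sand}
\frac{1-2p}{1-p}\,\big(1-\pi_k(s,p)\big)\le C_k(s)\le 1-\pi_k(s,p).
\end{equation}
Hence an average length that is finite for one sample size is finite for all larger ones.

Denote the gain in power due to the last observation by
\[
D(s,v)=\pi_N(s,v)-\pi_n(s,v)\ge0 .
\]
Let $\rho=\rho(s)$ be the left derivative of $\pi_n(s,\cdot)$ at $1-p$. Thus $\rho=e^{n\psi(s)-sq}$ with $q=t_n(\pi_n(s,1-p))$. Concavity gives
\begin{equation}\label{eq:rho}
\rho\le2,\qquad (1-2p)\rho\le C_n(s),\qquad D(s,1-p)\le p\rho .
\end{equation}
Finally, $Z_k=e^{k\psi(s)-sT_k}$ is the likelihood ratio of $P_0$ to $P_s$.

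\begin{lem}\label{lem:up}
For $s>0$, $\displaystyle D(s,1-p)\le\frac{p\rho}{n}\log\frac{e^2}{\rho}$.
\end{lem}
\begin{proof}
For any $x>0$,
\[
1-\pi_k(s,1-p)=E_s\big(Z_k;\ U_k(s)>1-p\big)\ge px-E_s(x-Z_k)^+ ,
\]
with equality when $k=n$ and $x=\rho$. In particular $\eta=E_s(\rho-Z_n)^+\le p\rho\le1$.

The Loomis--Whitney inequality for product measures \citep{Finner} states that $E\prod_{i=1}^Nf_i^{1/n}\le\prod_{i=1}^N(Ef_i)^{1/n}$ when $f_i\ge0$ is a function of the independent variables $X_j$, $j\ne i$. Take $f_i=\max(Z^{(i)},\rho)$, where $Z^{(i)}$ is the likelihood ratio with $X_i$ left out. Since $\prod_iZ^{(i)}=Z_N^n$,
\[
1+E_s(\rho^{N/n}-Z_N)^+=E_s\max(Z_N,\rho^{N/n})\le(1+\eta)^{N/n}.
\]
Using $x=\rho^{N/n}$ for $k=N$, one gets
\[
D(s,1-p)\le p\rho(1-\rho^{1/n})+(1+\eta)\big((1+\eta)^{1/n}-1\big)\le\frac{p\rho\log(1/\rho)+2\eta}{n}.\qedhere
\]
\end{proof}

There is no pointwise lower bound of this kind: for Bernoulli trials $D(s,v)=0$ whenever the level $v$ is attained without randomization in a sample of size $n$. A lower bound does hold after averaging over the level. The test used to prove it divides a $p$-value by an independent likelihood ratio, as in \cite{IWR}.

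\begin{lem}\label{lem:low}
Let $0<v_1<v_2<1$, $0<\delta\le s$, $-\delta\in\Theta$, and $\Delta=\psi(s)-\psi(s-\delta)$. Then
\[
\int_{v_1}^{v_2}D(s,v)\frac{dv}{v}\ge\pi_n(s,v_2)\,\Delta-\pi_n(s,v_1)\big(e^{\Delta+\psi(-\delta)}-1\big).
\]
\end{lem}
\begin{proof}
Let $\zeta=e^{\Delta-\delta X_N}$, so that $E_s\zeta=1$, and write $\pi=\pi_n(s,\cdot)$. The test $\{U_n(s)\le v\zeta\}$ has level at most $v$, whence $\pi_N(s,v)\ge E_0\pi(v\zeta)$. As $\pi(v)$ is nondecreasing and $\pi(v)/v$ is nonincreasing,
\begin{align*}
\int_{v_1}^{v_2}\big(\pi(v\zeta)-\pi(v)\big)\frac{dv}v
&=\int_{v_2}^{v_2\zeta}\pi(v)\frac{dv}v-\int_{v_1}^{v_1\zeta}\pi(v)\frac{dv}v\\
&\ge\pi(v_2)\log\zeta-\pi(v_1)(\zeta-1).
\end{align*}
Take the expectation under $P_0$.
\end{proof}

The next lemma limits the speed at which the variance can fall along the family.

\begin{lem}\label{lem:var}
If $0<a\le b<s_+$ and $\Delta=\psi(b)-\psi(a)$, then
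\[
\frac{V(b)}{\mu(b)}\ge e^{-\Delta}\,\frac{V(a)-(1+\Delta)V(0)}{\mu(a)} .
\]
\end{lem}
\begin{proof}
Let $M=e^\psi$. Since $M''$ is a Laplace transform, $M'''/M''$ is nondecreasing. Hence so is
\[
H(s)=\frac{\int_0^sM'''}{\int_0^sM''}=\frac{M''(s)-V(0)}{M'(s)} .
\]
The function $Q=MH-M'=(VM-V(0))/\mu$ therefore satisfies $Q'=MH'-V(0)\ge-V(0)$. As $b-a\le\Delta/\mu(a)$,
\[
\frac{V(b)M(b)}{\mu(b)}\ge Q(b)\ge\frac{V(a)M(a)-(1+\Delta)V(0)}{\mu(a)} .
\]
Divide by $M(b)$ and use $M(a)\ge1$.
\end{proof}

\section{Mean Length of Confidence Intervals}
\subsection{Comparison of Two Consecutive Sample Sizes}
Fix $n$ with $L_n<\infty$. By regularity, $\psi\to\infty$ at both ends of $\Theta$. So we may multiply the observations by a constant, which does not change $L_N/L_n$, to get
\begin{equation}\label{eq:norm}
N\max\{\psi(1),\psi(-1)\}=1 .
\end{equation}
Put
\[
m=N\mu,\qquad \cL_k=NL_k,\qquad \lambda=\log\frac{1-p}p,\qquad \Lambda=\log\frac ep .
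\]
For $k\le N$ and $s\ge0$, \eqref{eq:norm} implies
\begin{equation}\label{eq:basic}
NV(0)\le4,\qquad m(1/2)\le2,\qquad -\log\frac ey\le h_k(s,y)\le t_k(y)\le\log\frac e{1-y}.
\end{equation}
The first bound follows from $x^2\le e^x+e^{-x}-2$ and the second from the convexity of $\psi$. The others follow from $E_0e^{\pm T_k}\le e$ by Jensen's and Markov's inequalities.

For $p<y<1$ let $a_k(y)$ and $b_k(y)$ be the smallest $s\ge0$ with $u_k(s,y)\le1-p$ and $u_k(s,y)\le p$, respectively, or $s_+$ if there is no such $s$. They are the endpoints of the positive part of $I_k$ when $Y_k=y$. Since $u_k(s,y)\le e^{st_k(y)-k\psi(s)}$,
\begin{equation}\label{eq:exit}
b_k(y)<s_+\quad\text{if }\ t_k(y)<k\mu(s)\ \text{ for some }s .
\end{equation}
In particular $\ell_k(y)=m(b_k(y))-m(a_k(y))$ is finite. The contribution of $s>0$ to $\cL_k$ is $\int_p^1\ell_k\,dy$.

Let $B(s)=b_n(\pi_n(s,1-p))$, with $B(s_+)=s_+$. This is the right endpoint of the interval $I_n$ whose left endpoint is $s$. The function $B$ is nondecreasing, and we put $\omega(s)=dm(B(s))/dm(s)$. If $b=B(a)<s_+$ and $y=\pi_n(a,1-p)$, then by \eqref{eq:der}, apart from countably many $a$,
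\begin{equation}\label{eq:omega}
B'(a)=\frac{d_n(a,y)}{d_n(b,y)}\cdot\frac{\partial_y\log u_n(b,y)}{\partial_y\log u_n(a,y)}\ge\frac{d_n(a,y)}{d_n(b,y)},\qquad
\omega(a)=\frac{V(b)}{V(a)}B'(a).
\end{equation}

Define $b^*(y)=b_n(y)$ for $y\le1-p$ and $b^*(y)=B(a_N(y))$ for $y>1-p$. By \eqref{eq:NP}, $a_N\le a_n$ and
\[
g(y)=m(b^*(y))-m(b_N(y))\ge0 .
\]
For $y\le1-p$ one has $\ell_n-\ell_N=g$. For $y>1-p$ one has $b_n=B(a_n)$, and since $m\circ B$ is monotone,
\[
\ell_n(y)-\ell_N(y)\ge g(y)-\int_{a_N(y)}^{a_n(y)}(1-\omega)^+dm .
\]
The set $\{y:a_N(y)\le s<a_n(y)\}$ has length $D(s,1-p)$. Put
\[
\Gamma^+=\int_p^1g\,dy,\qquad \Omega^+=\int_0^{s_+}D(s,1-p)\,(1-\omega(s))^+dm(s),
\]
and let $\Gamma$ and $\Omega$ be obtained by adding the same quantities for the negative half of $\Theta$. Integration over $y$ gives
\begin{equation}\label{eq:dec}
\cL_n-\cL_N\ge\Gamma-\Omega .
\end{equation}
We bound the loss $\Omega$ from above, and the gain $\Gamma$ from below in two ways.

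\begin{lem}\label{lem:loss}
For $\eps>0$ and almost all $s>0$,
\[
nD(s,1-p)(1-\omega(s))^+\le\frac{p(\lambda+\eps)}{1-2p}\,C_n(s)+e^2p\exp\Big(-\sqrt{\eps m(s)/48}\Big).
\]
\end{lem}
\begin{proof}
Write $a=s$, $x=n\mu(a)$ and $A=\log(e^2/\rho)>1$. We claim that
\begin{equation}\label{eq:claim}
1-\omega(a)\le\lambda/n+6A/x .
\end{equation}
We may assume $x>6A$, so that $a>1/2$ by \eqref{eq:basic}. With $y=\pi_n(a,1-p)$ and $q=t_n(y)$,
\[
(1-p)\rho=\int_0^ye^{a(t_n(z)-q)}dz\le E_0e^{(T_n-q)/2}\le e^{(1-q)/2}.
\]
Hence $q\le2A=\delta x$, where $\delta=2A/x<1/3$. By \eqref{eq:exit}, $b=B(a)<s_+$. Let $\Delta=\psi(b)-\psi(a)$.

On $[a,b]$ one has $d_n(\cdot,y)\ge(1-\delta)n\mu$, so \eqref{eq:der} gives $(1-\delta)n\Delta\le\lambda$. By the Cauchy--Schwarz inequality,
\[
nV(a)\ge\frac{1-p}p\,d_n(a,y)^2\ge\frac{4x^2}9,\qquad\text{so that}\qquad \frac{V(0)}{V(a)}\le\frac9{x^2}\le\delta .
\]
With $h=h_n(a,y)\le\delta x$, and whatever the sign of $h$,
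\[
\frac{d_n(a,y)}{d_n(b,y)}\ge\frac{n\mu(a)-h}{n\mu(b)-h}\ge(1-\delta)\frac{\mu(a)}{\mu(b)} .
\]
Now \eqref{eq:omega} and Lemma \ref{lem:var} yield
\[
\omega(a)\ge(1-\delta)e^{-\Delta}\big(1-(1+\Delta)\delta\big)\ge(1-\delta)(1-\Delta-\delta)\ge1-2\delta-\lambda/n,
\]
which proves \eqref{eq:claim}.

Since $m\le2x$, it follows from \eqref{eq:claim}, \eqref{eq:rho} and Lemma \ref{lem:up} that
\[
nD(s,1-p)(1-\omega)^+\le\lambda p\rho+p\rho A\min(1,12A/m).
\]
If $12A^2\le\eps m$, the last term is at most $\eps p\rho$. Otherwise it is at most $e^2pAe^{-A}\le e^2pe^{-A/2}\le e^2p\exp(-\sqrt{\eps m/48})$. It remains to use $\rho\le C_n/(1-2p)$.
\end{proof}

The first bound for the gain says that a long interval loses a fraction of order $1/n$ of its length.

\begin{lem}\label{lem:far}
Let $0<\eps\le1/6$, $\beta=\log\frac e{1-y}+\Lambda+2$ and $K=K(y)=2\Lambda\beta/\eps$. Then
\[
g(y)\ge\frac{(1-3\eps)e^{-\Lambda/N}}{N+\Lambda}\,\big(\ell_N(y)-2K(y)\big)^+ .
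\]
\end{lem}
\begin{proof}
Assume $\ell_N(y)>2K$ and write $a=a_N(y)$. Define $y^*\in(p,y]$ by $u_n(a,y^*)=u_N(a,y)$. Let $s_0$ be the smallest $s\ge a$ with $m(s)\ge K$, and put $s_1=b_N(y)$ and $s_2=b_n(y^*)=b^*(y)$. Then
\begin{equation}\label{eq:long}
m(s_1)-m(s_0)\ge\ell_N(y)-K>K .
\end{equation}
By \eqref{eq:basic} and \eqref{eq:exit}, $1/2<s_0<s_1\le s_2<s_+$, and
\begin{equation}\label{eq:dm}
|d_N(s,y)-m(s)|\le\beta\le\frac{\eps m(s)}{2\Lambda}\qquad\text{for }s\ge s_0 .
\end{equation}

\emph{Step 1.} For $s\ge a$ let $v=u_N(s,y)$, $y'=\pi_n(s,v)$ and $t=t_N(y)$. By \eqref{eq:NP}, $y'\le y^*$, so $d_n(s,y^*)\le d_n(s,y')$. The indicators $\varphi$ of $\{Y_N\le y\}$ and $\varphi'$ of $\{Y_n\le y'\}$ both have mean $v$ under $P_s$, and $\varphi'$ is independent of $X_N$. Therefore
\[
v\big(d_N(s,y)-d_n(s,y')\big)=E_s\big[(t-T_N)(\varphi-\varphi')\big]\ge E_s\big[(T_N-t)^+\varphi'\big].
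\]
Thus $d_N(s,y)\ge d_n(s,y^*)$ for all $s\ge a$. If $s\le s_1$, then $y'\ge v\ge p$ and $t-h_n(s,y')\le\beta$. Jensen's inequality then gives
\begin{equation}\label{eq:step1}
d_N(s,y)-d_n(s,y^*)\ge E_s(X_1-\beta)^+=\mu(s)-E_s\min(X_1,\beta).
\end{equation}

\emph{Step 2.} For all real $z$,
\begin{equation}\label{eq:elem}
\min(z,1)\le2(1-e^{-z})-ze^{-2z}.
\end{equation}
For $z=-w\le0$ this follows from $2(e^w-1)\le2we^w\le w(1+e^{2w})$. For $0\le z\le1$ it follows from $1-e^{-z}\ge ze^{-z/2}$ and the inequality $2w\ge1+w^4$ on $[e^{-1/2},1]$. For $z\ge1$ the right side increases.

Let $s_0\le s\le s_1$. From $p\le P_s(T_N\le t)\le e^{t/\beta}(E_se^{-X_1/\beta})^N$ one gets $NE_s(1-e^{-X_1/\beta})\le\Lambda$. Also $E_s(X_1e^{-2X_1/\beta})\ge0$, because $s\ge2/\beta$ and so $\mu(s-2/\beta)\ge0$. Applying \eqref{eq:elem} to $z=X_1/\beta$ gives $NE_s\min(X_1,\beta)\le2\beta\Lambda\le\eps m(s)$. Hence the right side of \eqref{eq:step1} is at least $(1-\eps)\mu(s)$ on $[s_0,s_1]$.

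\emph{Step 3.} Let $\Delta=\psi(s_1)-\psi(s_0)$. Since $u_N(s_1,y)=p=u_n(s_2,y^*)$, Steps 1 and 2 give
\[
\int_{s_1}^{s_2}d_N(s,y)\,ds=\log\frac{u_n(s_2,y^*)}{u_N(s_2,y)}
=\int_a^{s_2}\big(d_N(s,y)-d_n(s,y^*)\big)ds\ge(1-\eps)\Delta .
\]
Moreover $\int_{s_0}^{s_1}d_N(s,y)\,ds\le\log(1/p)=\Lambda-1$. By \eqref{eq:dm}, these two bounds imply
\[
\psi(s_2)-\psi(s_1)\ge\Delta':=(1-2\eps)\Delta/N,\qquad N\Delta\le\Lambda .
\]
Regard $\mu$ as a function of $\psi$, with derivative $V/\mu$. At some $\sigma\in(s_0,s_1)$ this derivative equals $R=(\mu(s_1)-\mu(s_0))/\Delta$. By \eqref{eq:long}, $R\ge K/\Lambda$. Hence $NV(\sigma)\ge K^2/\Lambda$ and $(1+\Lambda)V(0)\le\eps V(\sigma)$.

If $z=\psi(s)-\psi(s_1)\in[0,\Delta']$, then $\psi(s)-\psi(\sigma)\le\Delta+z\le\Lambda$, and Lemma \ref{lem:var} gives $V(s)/\mu(s)\ge(1-\eps)Re^{-\Delta-z}$. Integrating in $z$,
\[
\mu(s_2)-\mu(s_1)\ge(1-\eps)Re^{-\Delta}\frac{\Delta'}{1+\Delta'}
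\ge\frac{(1-3\eps)e^{-\Delta}}{N+\Delta}\big(\mu(s_1)-\mu(s_0)\big).
\]
Multiply by $N$ and use \eqref{eq:long} and $\Delta\le\Lambda/N$.
\end{proof}

The second bound involves only intervals that cover the true value.

\begin{lem}\label{lem:near}
Let $0<r<s_+$, $p\le v_1<v_2<1$ and $y_i=\pi_N(r,v_i)$. If $y_2\le1-p$ and $b_N(y_2)<s_+$, then
\[
\Gamma^+\ge\inf_{y_1\le y\le y_2}\frac{m'(b_N(y))}{d_N(b_N(y),y)}\ \int_{v_1}^{v_2}D(r,v)\frac{dv}v .
\]
\end{lem}
\begin{proof}
For $s\in J=[b_N(y_1),b_N(y_2)]$ put $y(s)=\pi_N(s,p)$ and $v(s)=u_N(r,y(s))$. Here $s\ge r$, and $v(s)$ increases from $v_1$ to $v_2$. The set $\{y:b_N(y)\le s<b_n(y)\}$ lies in $(p,1-p]$ and has length $D(s,p)$. Therefore $\Gamma^+\ge\int_JD(s,p)m'(s)\,ds$.

By \eqref{eq:NP}, $\pi_n(s,p)\le\pi_n(r,v(s))$, while $\pi_N(s,p)=\pi_N(r,v(s))$. Thus $D(s,p)\ge D(r,v(s))$. By \eqref{eq:der}, almost everywhere on $J$,
\[
(\log v)'(s)=\partial_y\log u_N(r,y(s))\,y'(s)\le\partial_y\log u_N(s,y(s))\,y'(s)=d_N(s,y(s)).
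\]
The change of variable $s\mapsto v(s)$ completes the proof.
\end{proof}

\subsection{Confidence Interval for the Mean: All Sample Sizes}
\begin{thm}\label{th:main}
There are absolute constants $\alpha_0>0$ and $c>0$ such that for every regular natural exponential family, every $\theta\in\Theta$, every $\alpha\le\alpha_0$ and every $n\ge1$,
\[
L_{n+1}\le\Big(1-\frac{\kappa}{n}\Big)L_n,\qquad\text{where}\quad \kappa=\frac{c\sqrt\alpha}{\log^2(1/\alpha)} .
\]
In particular, $n^\kappa L_n$ is nonincreasing, and $L_{n+1}<L_n$ whenever $L_n<\infty$.
\end{thm}
\begin{proof}
We may assume $L_n<\infty$. Below, $c_1,c_2,c_3$ are positive absolute constants. We first show that for small $p$
\begin{equation}\label{eq:near}
N\Gamma\ge c_1\sqrt p .
\end{equation}
Changing the sign of the observations if necessary, let $N\psi(1)=1$. Then $m(1)\ge1$. For $k\le N$ the Cauchy--Schwarz inequality gives
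\[
\pi_k(1,v)^2\le v\,e^{k\psi(1)+k\psi(-1)}\le e^2v .
\]
Take $r=1$, $v_2=(2500e)^{-2}$ and $v_1=(v_2/(8e))^2$, and assume $p\le v_1$. Lemma \ref{lem:low} with $s=\delta=1$ gives
\[
\int_{v_1}^{v_2}D(1,v)\frac{dv}v\ge\frac{v_2}N-e\sqrt{v_1}\,(e^{2/N}-1)\ge\frac{v_2}{2N}.
\]
In the notation of Lemma \ref{lem:near}, $y_2\le50^{-2}$. By Cantelli's inequality and \eqref{eq:basic}, $P_0(T_N\le1/2)\ge1/17$. So $t_N(y_2)\le1/2<m(1)$, and $b_N(y_2)<s_+$ by \eqref{eq:exit}.

Let $y_1\le y\le y_2$ and $s=b_N(y)\ge1$. Put $k=\lfloor N/2\rfloor\ge N/3$ and $\mathcal E=\{T_k\le k/(2N)\}$. Cantelli's inequality gives $P_0(\mathcal E)\ge1/49$. Consider the test that rejects $P_s$ when $\mathcal E$ occurs in each of two disjoint blocks of $k$ observations. Its power at $P_0$ is at least $49^{-2}>y=\pi_N(s,p)$, so its level exceeds $p$. That is, $P_s(\mathcal E)>\sqrt p$.

On $\mathcal E$ one has $T_k\le k\mu(s)/2$. Hence $kV(s)\ge\sqrt p\,(k\mu(s)/2)^2$, and so $m'(s)\ge\sqrt p\,m(s)^2/12$. Since $d_N(s,y)\le m(s)+\log(e/v_1)$ and $m(s)\ge1$, Lemma \ref{lem:near} proves \eqref{eq:near}.

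Next, integrate the bound of Lemma \ref{lem:far} with $\eps=1/6$ and add the two halves of $\Theta$. As $N\ge2$,
\[
\cL_N\le2(N+\Lambda)\sqrt{e/p}\ \Gamma+48\Lambda(\Lambda+4).
\]
Together with \eqref{eq:near}, this yields
\[
n\Gamma\ge\gamma(\cL_N+1),\qquad \gamma=c_2\sqrt p/\Lambda^2\le1 .
\]
Integrating the bound of Lemma \ref{lem:loss} with $\eps=1$ against $dm$ gives $n\Omega\le c_3p\Lambda(\cL_n+1)$. If $p$ is below an absolute constant, then $c_3p\Lambda\le\gamma/2$. In that case \eqref{eq:dec} implies $(n+\gamma)\cL_N\le(n+\gamma/2)\cL_n$, whence $L_N\le(1-\gamma/(4n))L_n$.
\end{proof}

\subsection{Confidence Interval for the Mean: All Levels}
\begin{thm}\label{th:ev}
Fix a regular natural exponential family, $\theta\in\Theta$ and any $\alpha\in(0,1)$. If $L_k<\infty$ for some $k$, then $L_{n+1}<L_n$ for all sufficiently large $n$.
\end{thm}
\begin{proof}
Impose \eqref{eq:norm} for each $n$ and let $n\to\infty$. Then $N\psi(s)\to s^2$, $m(s)\to2s$ and $m'(s)\to2$ locally uniformly. Under $P_s$ the sums $T_n$ and $T_N$ converge in law to $\cN(2s,2)$ and have bounded variances. So for $k=n,N$ the functions $t_k$, $u_k$, $\partial_yu_k$, $d_k$, $\pi_k$, $a_k$, $b_k$ and $C_k$ converge, locally uniformly, to their counterparts for one observation from $\cN(2s,2)$. We mark these by the subscript $\infty$. The lengths $\cL_n$ are not claimed to converge to $\cL_\infty$, or even to stay bounded.

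Choose $r>0$ and $v_2>v_1=p$ with $\pi_\infty(r,v_2)<1-p$. By Lemma \ref{lem:low},
\[
\liminf_{n\to\infty}\ n\int_p^{v_2}D(r,v)\frac{dv}v\ge\pi_\infty(r,v_2)(2r\delta-\delta^2)-2r\delta\,\pi_\infty(r,p),
\]
which is positive for small $\delta$. Lemma \ref{lem:near} now gives
\begin{equation}\label{eq:ev1}
\liminf_{n\to\infty}n\Gamma>0 .
\end{equation}

For every $p<1/2$ one has $\lambda=\log(1+\frac{1-2p}p)<\frac{1-2p}p$. So we can fix $\eps\le1/6$ with
\[
\tau:=\frac{p(\lambda+\eps)}{1-2p}<1-4\eps .
\]
Write $(\ell_N-2K)^+=\ell_N-\min(\ell_N,2K)$. The function $K$ is integrable and does not depend on $n$. Lemma \ref{lem:far} and dominated convergence therefore give
\begin{equation}\label{eq:ev2}
n\Gamma\ge(1-4\eps)(\cL_N-\cL_\infty)-o(1).
\end{equation}

In the normal family $B(s)-s$ is constant, so \eqref{eq:omega} shows that $B'\to1$ and $\omega\to1$ almost everywhere. By Lemma \ref{lem:up}, $nD(s,1-p)$ is bounded. Thus the left side in Lemma \ref{lem:loss} tends to zero almost everywhere. Apply Fatou's lemma to the difference of the two sides, multiplied by $m'(s)$. The integral of the exponential term never exceeds the integral of its limit, so
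\begin{equation}\label{eq:ev3}
n\Omega\le\tau(\cL_n-\cL_\infty)+o(1).
\end{equation}

Suppose that $\cL_n\le\cL_N$ for infinitely many $n$. For large $n$ of this kind, \eqref{eq:ev1}--\eqref{eq:ev3} give
$n\Omega\le\frac{\tau}{1-4\eps}\,n\Gamma+o(1)<n\Gamma$, which contradicts \eqref{eq:dec}.
\end{proof}

\subsection{Confidence Interval for the Natural Parameter}
The conjecture as worded in \cite{KM} fails even for smooth positive densities with $\Theta=\mathbb R$.

\begin{thm}\label{th:counter}
For every $\alpha\in(0,1)$ and $k\ge2$ there is a mixture $F$ of four normal distributions with a common variance such that, at $\theta=0$,
\[
\tL_1<\tL_2<\dots<\tL_k<\infty .
\]
\end{thm}
\begin{proof}
In this proof the generators are not centered. Start with
\[
F^*=(1-\eta)\cN(0,\sigma^2)+\eta\cN(1,\sigma^2),\qquad 0<\eta<p/k,
\]
and let $C_n^*$ be its coverage probabilities. Expanding $u_n(s,y)$ at $s=0$ gives
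\[
C_n^*(s)=1-2p+s\int_p^{1-p}\big(n\eta-t_n(z)\big)dz+o(s).
\]
For $n\le k$ one has $(1-\eta)^n>1-p$, so $t_n\to0$ uniformly on $[p,1-p]$ as $\sigma\to0$. The coefficient of $s$ then tends to $(1-2p)n\eta$, which increases with $n$. Hence we can fix $\sigma>0$ and $\delta>0$ so that $C_1^*<\dots<C_k^*$ on $(0,\delta]$.

Let $F$ be proportional to
\[
F^*+e^{-\delta R}\cN(R,\sigma^2)+e^{-\sqrt R}\cN(-R,\sigma^2),
\]
and let $R\to\infty$. Passing from $F$ to $P_s$ shifts all components by $s\sigma^2$ and multiplies the weight of the component centered at $x$ by $e^{sx}$, up to normalization. For $0\le s<\delta$, $P_s$ converges in total variation to the corresponding member of the family of $F^*$, so $C_n(s)\to C_n^*(s)$. For $s>\delta$ and for $s<0$ the mass of $P_s$ escapes to $+\infty$ and to $-\infty$, respectively, so $C_n(s)\to0$.

To dominate the integrands, let $s>0$ and let $z$ be the left derivative of $\pi_n(s,\cdot)$ at $p$. Then $C_n(s)\le z$, and $Z_n\ge z$ on $\{U_n(s)\le p\}$. Since $V\ge\sigma^2$,
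\[
p\sqrt z\le E_s\sqrt{Z_n}=e^{n(\psi(s/2)-\psi(s)/2)}\le e^{-\sigma^2s^2/8}.
\]
Thus $C_n(s)\le p^{-2}e^{-\sigma^2s^2/4}$, and the same holds for $s<0$. Therefore $\tL_n$ is finite and tends to $\int_0^\delta C_n^*(s)\,ds$. These limits increase strictly for $n\le k$, so any large $R$ will do.
\end{proof}

For a fixed family and a fixed $\theta$, such a run of increases must end.

\begin{thm}\label{th:evnat}
Theorem \ref{th:ev} remains true with $\tL$ in place of $L$.
\end{thm}
\begin{proof}
Inequality \eqref{eq:dec} and Lemma \ref{lem:near} hold, with the same proofs, when $m(s)$ is replaced by $s$ and $\omega$ by $B'$. For $n\ge k$ the endpoints $b_n(y)$ are finite by \eqref{eq:sand}. As before, \eqref{eq:ev1} holds and the integrand of $n\Omega$ tends to zero almost everywhere. By Lemma \ref{lem:up} this integrand is at most a constant times $\sqrt\rho$. It suffices to show that $n\Omega\to0$.

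We bound $\rho$ in the original scale, which differs from that of \eqref{eq:norm} by a factor of order $\sqrt n$. The function $\psi(s)/2-\psi(s/2)$ increases and is asymptotic to $V(0)s^2/8$ at zero. So for any finite $s_0\le s_+$ there is $c'>0$ with
\[
(1-p)\sqrt{\rho(s)}\le E_s\sqrt{Z_n}\le e^{-c'ns^2},\qquad 0<s<s_0 .
\]
By dominated convergence this range contributes $o(1)$ to $n\Omega$. This settles the case $s_+<\infty$.

If $s_+=\infty$, the function $\eta(s)=1-\pi_k(s,p)$ is nonincreasing, and it is integrable by \eqref{eq:sand}. Choose $s_0$ with $\eta(s_0)\le1/8$, and let $j$ be the largest odd number not exceeding $n/k$. The majority vote of $j$ independent most powerful level $p$ tests, each based on $k$ observations, has level at most $p$. Its error of the second kind is at most $2^j\eta^{j/2}$. Thus $(1-2p)\rho\le1-\pi_n(s,p)\le(4\eta)^{j/2}$, and $\int_{s_0}^\infty\sqrt\rho\,ds=O(2^{-j/4})=o(n^{-1/2})$.
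\end{proof}

\subsection{Miscellaneous Results}
Two examples show how far Theorem \ref{th:main} can be improved.

\medskip\noindent
{\it Example 1.} The exponent $\kappa$ has the best possible order in $\alpha$, up to the logarithmic factor. Take Bernoulli trials with success probability $1/2$, so that $L_1\le1$. In a sample of size two, a value $x$ of the mean is excluded with probability $\alpha$ when it is true. Bounding the likelihood ratio, it is excluded with probability at most $\alpha/(4\min(x,1-x)^2)$ when the true value is $1/2$. Hence
\[
1-L_2\le2\int_0^\infty\min\Big(1,\frac\alpha{4x^2}\Big)dx=2\sqrt\alpha ,
\]
and $L_2\ge(1-2\sqrt\alpha)L_1$.\hfill$\square$

\medskip\noindent
{\it Example 2.} The parameter must range over the whole of $\{\psi<\infty\}$. If the family generated by $F^*$ in the proof of Theorem \ref{th:counter} is restricted to $[0,\delta]$, the average length for the mean at $\theta=0$ becomes $\int_0^\delta C_n^*\,d\mu$. This increases for $n\le k$, and the construction works for any $\alpha$.\hfill$\square$

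\section{An Open Problem}
By Theorems \ref{th:main} and \ref{th:ev}, a finite $L_n$ can fail to decrease only if $\alpha>\alpha_0$, and then only for finitely many $n$, depending on $F$, $\theta$ and $\alpha$. We know of no such failure. Is $L_{n+1}\le L_n$ true in every regular family, for all $n$ and all $\alpha\in(0,1)$? A proof for $\alpha=0.05$ would already be of interest. The same question may be asked of the conservative nonrandomized intervals of Clopper--Pearson type, which the arguments above do not cover.

\end{document}
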